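# Converse Limit Theorems for General Self-normalized Sums and the Critical Mixing Rate for Student's $t$-Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{\xi_i\}$ be strictly stationary and $T_n=\sum_{i\le n}\xi_i/(\sum_{i\le n}\xi_i^2)^{1/2}$. For independent observations, Giné, Götze and Mason (1997) proved that $T_n\Rightarrow N(0,1)$ forces $\xi_1$ to be centered and in the domain of attraction of the normal law. We determine the mixing rates under which this converse survives. It holds for $\varphi$-mixing sequences with $\varphi(k)<e^{-k/2}$ for a single $k$, for sequences with $\rho(k)=O(e^{-ck})$ for some $c>1/2$, and for all $m$-dependent or $\psi$-mixing sequences. In these cases we give necessary and sufficient conditions for asymptotic normality. The constant $1/2$ is sharp: the converse can fail when $\varphi(k)+\rho(k)=O(e^{-k/2})$. It can also fail under any prescribed positive bounds on the $\beta$-mixing coefficients. Under $\varphi$-mixing we also extend the theorem of Chistyakov and Götze (2004), for limit laws whose Gaussian tail exponent is smaller than the mixing exponent. No moments of the observations are assumed. The proofs rest on an identity for sub-Gaussian limits of general self-normalized sums $\sum X_i/(\sum Y_i^2)^{1/2}$ of strongly mixing pairs.

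*MSC:* 60F05, 60G10, 62E20. *Keywords:* self-normalized sums, dependent random variables, domain of attraction, mixing rates.

## 1. Introduction

Let $\{\xi_i\}$ be a strictly stationary sequence with $P(\xi_0\ne0)>0$, and set
$$S_n=\sum_{i=1}^n\xi_i,\qquad V_n^2=\sum_{i=1}^n\xi_i^2,\qquad T_n=S_n/V_n,$$
with $T_n=0$ if $V_n=0$. Student's statistic equals $T_n\{(n-1)/(n-T_n^2)\}^{1/2}$, so it has the same limit laws as $T_n$.

For i.i.d. observations it is known exactly when $T_n$ converges. Answering a question of Logan, Mallows, Rice and Shepp (1973), Giné, Götze and Mason (1997) showed that $T_n\Rightarrow N(0,1)$ if and only if $E\xi_0=0$ and $\xi_0$ is in the domain of attraction of the normal law (DAN), that is,
$$P(|\xi_0|>t)=o\big(E\min(1,\xi_0^2/t^2)\big),\qquad t\to\infty. \tag{1.1}$$
Chistyakov and Götze (2004) proved that every other limit comes from a stable domain of attraction or from a slowly varying tail. Recently, Li, Liu, Shao, Shi and Xu (2026) obtained the normal converse for independent triangular arrays, and Wang and Zhou (2026) obtained it for Hotelling's statistic.

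Under dependence, the known results start from assumptions on the tails. Bradley (1988), Peligrad (1990) and Balan and Kulik (2009) proved central limit theorems for mixing sequences with possibly infinite variance. Davis and Hsing (1995) and Matsui, Mikosch and Wintenberger (2023, 2026) treated regularly varying sequences. Under moment conditions, Cramér type moderate deviations were established by Chen, Shao, Wu and Xu (2016), Gao, Shao and Shi (2022), Jirak (2026) and Zhang, Liu and Zhang (2026). We know of no converse, even for one-dependent sequences.

This paper shows that the converse has a critical mixing rate. For the standard normal limit, that rate is $e^{-k/2}$ for both $\varphi$-mixing and $\rho$-mixing. Under faster exponential decay, asymptotic normality of $T_n$ implies (1.1). At the critical rate, $T_n$ can be asymptotically standard normal while $P(|\xi_0|>t)\asymp t^{-\gamma}$, for any $\gamma\in(0,2)$.

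The constant has a simple explanation. A run of $k$ equal observations that dominates the sample gives $|T_n|\approx\sqrt k$, and the normal law gives probability about $e^{-k/2}$ to such values. If runs of length $k$ may be this likely, clusters of extreme observations can produce a normal limit on their own. The main work is to show that otherwise only the classical mechanism can.

Our framework is the general self-normalized sum $\sum X_i/(\sum Y_i^2)^{1/2}$ of Gao, Shao and Shi (2022). They observed that a block of dependent observations enters $T_n$ only through its sum and its Euclidean norm, and they controlled this pair by an exponential moment of its squared ratio. We show that an exponential moment of this kind also decides the converse problem.

Several tools are borrowed. The joint Fourier–Laplace transform of $(S_n,V_n^2)$ goes back to Logan et al. (1973), and Mason and Zinn (2005) used Laplace transforms for a related converse. Our stopping times follow the Ottaviani and Hoffmann-Jørgensen arguments, adapted to $\varphi$-mixing by Peligrad (1985). Li et al. (2026) also compare the tail of the limit with the tail that large observations can produce.

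Section 2 states the results for general self-normalized sums. Section 3 applies them to dependent sequences and shows that the rates are sharp. Section 4 proves the theorems, using four propositions that are proved in the Appendix.

## 2. Main Results

Let $\{(X_i,Y_i)\}_{i\in\mathbb Z}$ be strictly stationary with $P(Y_0\neq0)>0$, and let
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nY_i^2,\qquad T_n=S_n/V_n,$$
with $T_n=0$ if $V_n=0$. Write $\mathcal F_{\le t}$ and $\mathcal F_{\ge t}$ for the $\sigma$-fields of the past and the future.

For $A\in\mathcal F_{\le0}$ and $B\in\mathcal F_{\ge k}$ of positive probability, put $D=|P(A\cap B)-P(A)P(B)|$. The coefficients $\alpha(k)$, $\varphi(k)$ and $\psi(k)$ are the suprema of $D$, $D/P(A)$ and $D/(P(A)P(B))$, respectively. The coefficient $\rho(k)$ is the maximal correlation between the two $\sigma$-fields. The coefficient $\beta(k)$ is the total variation distance between their joint law and the product law. If any of these tends to zero, then $\alpha(k)\to0$, which is called strong mixing; see Bradley (2005).

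Let $R$ be independent of all other variables, with $P(R>z)=e^{-z^2}$ for $z\ge0$. For a random variable $T$, define
$$\kappa=\sup\{a\ge0:Ee^{aT^2}<\infty\},\qquad G(\theta)=Ee^{\theta RT},\qquad \ell(\theta)=\exp\Big\{-\int_0^\theta\frac{G(u)-1}{u}\,du\Big\}.$$
Here $\ell$ is defined when $\kappa>0$, on the interior $\Theta$ of $\{\theta\in\mathbb R:G(\theta)<\infty\}$. We have
$$e^{u^2/4}\le Ee^{uR}\le1+\sqrt\pi\,ue^{u^2/4},\qquad u\ge0. \tag{2.1}$$
Hence $\Theta\supset(-2\sqrt\kappa,2\sqrt\kappa)$, and if $0<\kappa<\infty$, one of $\pm2\sqrt\kappa$ is an endpoint of $\Theta$. For $T\sim N(0,\sigma^2)$,
$$\kappa=\frac1{2\sigma^2},\qquad \ell(\theta)^2=\frac1{G(\theta)}=1-\frac{\sigma^2\theta^2}2. \tag{2.2}$$
Finally, let $K_\theta(z,x)=\exp(\theta zx-z^2)$ for $z<\infty$, and $K_\theta(\infty,x)=0$.

The first theorem shows that the limit law of the ratio determines how the ratio is tied to the size of the denominator.

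**Theorem 2.1.** *Assume that $\{(X_i,Y_i)\}$ is strongly mixing and that $T_n\Rightarrow T$ with $\kappa>0$. Let $r_n>0$, and suppose that $(T_n,r_nV_n)\Rightarrow(T,Z)$ in $\mathbb R\times[0,\infty]$ along a subsequence. Then*
$$EK_\theta(sZ,T)=E\exp\{-\ell(\theta)^2s^2Z^2\},\qquad s>0,\ \theta\in\Theta, \tag{2.3}$$
*and $T$ is independent of the event $\{Z=\infty\}$. If $T$ is centered normal, then $T$ and $Z$ are independent.*

For the converse theorem, we measure how far the past can raise the probability of a rare future event. Put
$$q_k(\delta)=\sup\{P(B\mid A):A\in\mathcal F_{\le0},\ P(A)>0,\ B\in\mathcal F_{\ge k},\ P(B)\le\delta\},$$
$$\varphi_*(k)=\lim_{\delta\downarrow0}q_k(\delta),\qquad \kappa_*=\sup_{k\ge1}\frac1k\log\frac1{\varphi_*(k)}.$$
Then $\varphi_*(k)\le\varphi(k)$, so $\kappa_*>0$ for every $\varphi$-mixing sequence. If $\psi(k)<\infty$, then $\varphi_*(k)=0$ and $\kappa_*=\infty$.

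**Theorem 2.2.** *Assume that $\{(X_i,Y_i)\}$ is $\varphi$-mixing, that $|X_0|\le|Y_0|$, and that $T_n\Rightarrow T$. Then $\kappa>0$, and the following statements hold.*

*(i) If $\kappa<\kappa_*$, there exist $\gamma\in(0,2]$ and a sequence $d_n$, regularly varying with index $1/\gamma$, such that $(S_n/d_n,V_n^2/d_n^2)\Rightarrow(S,Q)$, where*
$$E\exp(\theta sS-s^2Q)=\exp\{-(s\ell(\theta))^\gamma\},\qquad s>0,\ \theta\in\Theta. \tag{2.4}$$
*If $T$ is centered normal, then $\gamma=2$ and $Q=1$.*

*(ii) If $\kappa=\infty$ and $\varphi_*(k)=0$, then $T^2\le k$ almost surely.*

Thus, when $\kappa<\kappa_*$, the ratio can converge only if its numerator and denominator converge jointly under a deterministic normalization. Theorem 3.2 shows that the conclusion of (i) can fail when $\kappa=\kappa_*$.

## 3. Applications to Weakly Dependent Random Variables

In this section $X_i=Y_i=\xi_i$, where $\{\xi_i\}$ is strictly stationary and $P(\xi_0\neq0)>0$.

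### 3.1. Normal limits under $\varphi$-mixing and $\rho$-mixing

For large $n$, define $b_n$ and $\sigma_n^2$ by
$$nE\min(1,\xi_0^2/b_n^2)=1,\qquad \sigma_n^2=b_n^{-2}\operatorname{Var}\Big(\sum_{i=1}^n\xi_i\mathbf 1(|\xi_i|\le b_n)\Big).$$
Serial correlation changes the limiting variance, so we allow any $\sigma>0$.

**Theorem 3.1.** *Let $\sigma>0$, and assume one of the following conditions:*

*(A) $\varphi(k)\to0$, and $\varphi_*(k)<e^{-k/(2\sigma^2)}$ for at least one $k$;*

*(B) $\rho(k)=O(e^{-ck})$ for some $c>1/(2\sigma^2)$.*

*Then $T_n\Rightarrow N(0,\sigma^2)$ if and only if*
$$\xi_0\in\mathrm{DAN},\qquad E\xi_0=0,\qquad \sigma_n^2\to\sigma^2. \tag{3.1}$$

The new assertion is the necessity of (3.1). Sufficiency is close to the central limit theorems cited in Section 1.

For a $\varphi$-mixing sequence, (A) holds as soon as $\varphi(k)<e^{-k/(2\sigma^2)}$ for one $k$. For example, when $\sigma=1$ it covers every function of a stationary Markov chain whose Dobrushin contraction coefficient is less than $e^{-1/2}$.

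### 3.2. All limits under $m$-dependence and $\psi$-mixing

A $\psi$-mixing sequence is $\varphi$-mixing with $\kappa_*=\infty$, and an $m$-dependent sequence has $\psi(m+1)=0$. Theorems 2.2 and 3.1 therefore give the following result, which needs no rate.

**Corollary 3.1.** *Let $\{\xi_i\}$ be $\psi$-mixing, and let $k$ satisfy $\psi(k)<\infty$.*

*(i) For every $\sigma>0$, $T_n\Rightarrow N(0,\sigma^2)$ if and only if (3.1) holds.*

*(ii) If $T_n\Rightarrow T$, then either $T^2\le k$ almost surely, or the joint stable convergence in Theorem 2.2(i) holds.*

For a centered one-dependent sequence in DAN, $\sigma_n^2=1+2\varrho_n+o(1)$, where $\varrho_n$ is the lag-one correlation of the truncated variables. This is the variance in Theorem 3.1 of Gao, Shao and Shi (2022), where fourth moments were assumed.

### 3.3. Sharpness of the rates, and failure under $\beta$-mixing

**Theorem 3.2.** *Let $\sigma>0$ and $0<\gamma<2$. For each of the following requirements, there is a strictly stationary sequence satisfying it for which $\xi_0$ is symmetric, $P(|\xi_0|>t)\asymp t^{-\gamma}$ as $t\to\infty$, and $T_n\Rightarrow N(0,\sigma^2)$:*

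*(i) $\varphi(k)+\rho(k)\le Ce^{-k/(2\sigma^2)}$ for some $C$ and all $k\ge1$;*

*(ii) $\beta(k)\le\varepsilon_k$ for all $k\ge1$, where the numbers $\varepsilon_k>0$ are prescribed arbitrarily.*

These sequences violate (1.1). Hence the exponent $1/(2\sigma^2)$ is sharp in both (A) and (B). Among conditions that only bound $\alpha(k)$ or $\beta(k)$, none short of finite dependence yields the converse.

## 4. Proofs

The constant $C$ may change from line to line. We use the inequality of Volkonskii and Rozanov (1959). If $\eta_1,\dots,\eta_j$ have modulus at most one and depend on successive blocks at distance at least $g$ from one another, then
$$\Big|E\prod\eta_l-\prod E\eta_l\Big|\le16(j-1)\alpha(g).$$

Under strong mixing, the ergodic theorem gives $V_n^2/n\to EY_0^2\in(0,\infty]$ almost surely. Fix integers $g_n\to\infty$, with $g_n=o(n)$, growing so slowly that $\sum_{i\le g_n}(|X_i|+|Y_i|)=o_P(\sqrt n)$.

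Suppose that $\liminf d_n/\sqrt n>0$, and let $\chi_{m,n}$ be the characteristic function of $(S_m/d_n,V_m^2/d_n^2)$. Deleting $g_n$ terms from each of $j$ consecutive blocks shows that, for fixed $j$,
$$\chi_{n,n}-\chi_{\lfloor n/j\rfloor,n}^{\,j}\to0\quad\text{pointwise.} \tag{4.1}$$

### 4.1. Proof of Theorem 2.1

**Proposition 4.1.** *Under the assumptions of Theorem 2.1, for all sufficiently small purely imaginary $\theta$,*
$$\sup_{r>0}\big|E[e^{\theta RT_n};R>rV_n]-G(\theta)EK_\theta(rV_n,T_n)\big|\to0.$$

Put $M(s,\theta)=EK_\theta(sZ,T)$ and $N(s,\theta)=E[e^{\theta RT};R>sZ]$. Proposition 4.1 gives
$$N(s,\theta)=G(\theta)M(s,\theta) \tag{4.2}$$
for small imaginary $\theta$. We have $|K_\theta(z,x)|\le\exp\{(x\operatorname{Re}\theta)_+^2/4\}$. By (2.1), both sides of (4.2) are therefore holomorphic for $\operatorname{Re}\theta\in\Theta$, and (4.2) holds on that strip.

Write $M(s,\theta)=\mathcal L(s\theta,s^2)$, where
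$$\mathcal L(u,\lambda)=E[e^{uZT-\lambda Z^2};Z<\infty].$$
This transform is finite, hence smooth, on the open set $\{\lambda>0,\ u/\sqrt\lambda\in\Theta\}$. By Fubini's theorem, $\partial_sN=2s\,\partial_\lambda\mathcal L$. Hence $s\partial_sM=\theta\partial_\theta M+s\partial_sN$, and (4.2) yields
$$\theta\,\partial_\theta M=(1-G(\theta))\,s\,\partial_sM. \tag{4.3}$$
It follows that $M(v/\ell(\theta),\theta)$ does not depend on $\theta$. This is (2.3).

Letting $s\downarrow0$ in (4.2) gives $E[e^{\theta RT};Z<\infty]=G(\theta)P(Z<\infty)$. Comparing Taylor coefficients gives $E[T^j;Z<\infty]=ET^j\,P(Z<\infty)$ for all $j$. Sub-Gaussian laws are determined by their moments, so $T$ is independent of $\{Z=\infty\}$.

If $T$ is centered normal, (2.2) and (2.3) show that $\mathcal L$ is unchanged when $T$ is replaced by a copy independent of $Z$. By uniqueness of Laplace transforms, the conditional law of $T$ given $Z$ is $N(0,\sigma^2)$ on $\{0<Z<\infty\}$. We have just shown this on $\{Z=\infty\}$, and it follows on $\{Z=0\}$ by subtraction. ∎

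### 4.2. Proof of Theorem 2.2

Let $f_i=f(X_i,Y_i)$ and $F_m=f_1+\dots+f_m$. Given $k\ge1$ and $\eta>0$, set $\tau_0=1-k$ and
$$\tau_{j+1}=\inf\{m\ge\tau_j+k:|f_{\tau_j+k}+\dots+f_m|>\eta\},\qquad I_n=\#\{j\ge1:\tau_j\le n\}.$$
Let $A_n=[1,n]\cap\bigcup_{j\ge1}[\tau_j,\tau_j+k-1]$. Its complement in $[1,n]$ consists of at most $I_n+1$ stretches, each with sum of modulus at most $\eta$. Therefore
$$|F_n|\le\eta(I_n+1)+\sum_{i\in A_n}|f_i|,\qquad \#A_n\le kI_n. \tag{4.4}$$

Suppose that $P(\max_{m\le N}|F_m|>\eta)\le\delta$. On $\{\tau_j=t\}$, a further stopping time within $N$ steps requires an event of $\mathcal F_{\ge t+k}$ with probability at most $\delta$. Consequently, for $t,j\ge0$,
$$P(I_{t+N}-I_t>j\mid\mathcal F_{\le t})\le q_k(\delta)^j,\qquad P(I_N\ge2)\le\delta q_k(\delta). \tag{4.5}$$

Fix $k_0$ with $\varphi(k_0)\le1/8$, and write $H(r)=E\min(1,r^2Y_0^2)$.

**Proposition 4.2.** *For a $\varphi$-mixing sequence, the following statements hold with constants $C$ and $c_0>0$ depending only on $k_0$.*

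*(a) If $\max_{m\le n}P(|F_m|>u)\le1/4$, then*
$$P\Big(\max_{m\le n}|F_m|>(k_0+1)u\Big)\le2P(|F_n|>u)+2P\Big(\max_{i\le n}|f_i|>u\Big).$$

*(b) If in addition $|f|\le u$, then $EF_n^4\le Cu^4$.*

*(c) For every $f$ with $0\le f\le1$, $\;Ee^{-F_n}\le2\exp(-c_0nEf_0)$.*

**Proposition 4.3.** *Assume that the sequence is $\varphi$-mixing, that $|X_0|\le|Y_0|$ and that $\{T_n\}$ is tight. Let $0<a<\kappa_*$ and $\eta>0$. There is a constant $C$ such that, for all $n\ge1$ and $r>0$, some random variable $J\ge1$ satisfies*
$$r|S_n|\le\eta J+\sqrt J\,rV_n,\qquad Ee^{aJ}\le\exp\{C(1+nH(r))\}.$$
*Moreover, $\sup_nEe^{\varepsilon T_n^2}<\infty$ for some $\varepsilon>0$.*

For i.i.d. variables with $X_i=Y_i$, the last assertion is due to Giné, Götze and Mason (1997). Here it shows that $\kappa>0$, so Theorem 2.1 applies.

*Proof of (i).* Changing the sign of $X_i$ if necessary, assume that $\theta_0=2\sqrt\kappa$ is the right endpoint of $\Theta$. Choose $\theta_1>\theta_0$, $a<\kappa_*$ and $\eta>0$ with $\theta_1\eta+\theta_1^2/4\le a$.

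For large $n$, define $r_n=1/d_n$ by $Ee^{-r_n^2V_n^2}=e^{-1}$. Then $d_n$ is nondecreasing and $\liminf d_n/\sqrt n>0$. Let $(T,Z)$ be any subsequential limit of $(T_n,r_nV_n)$. Keep the notation of Section 4.1 and put $\Lambda=-\log M$, so that $\Lambda(1,0)=1$.

Proposition 4.3 gives $\theta rS_n-r^2V_n^2\le aJ$ for $|\theta|\le\theta_1$. Proposition 4.2(c) gives $nH(r)\le C(1-\log Ee^{-r^2V_n^2})$. Taking $r=sr_n$ and using Fatou's lemma, we obtain
$$\log M(s,\theta)\le C\{1+\Lambda(s,0)\},\qquad s>0,\ |\theta|\le\theta_1. \tag{4.6}$$

**Step 1: $Z$ is finite.** The sequence $nH(r_n)$ is bounded, so the variables $J$ associated with $(n,r_n)$ have bounded $Ee^{aJ}$. Also $|T_n|\le\sqrt J+\eta J/(r_nV_n)$. Passing to a joint limit gives $E[e^{aT^2};Z=\infty]<\infty$. Since $a>\kappa$ and $T$ is independent of $\{Z=\infty\}$, we conclude that $P(Z=\infty)=0$.

Thus $(r_nS_n,r_n^2V_n^2)\Rightarrow(S,Q):=(ZT,Z^2)$ along the subsequence. For fixed $j$, the pairs $(r_nS_{\lfloor n/j\rfloor},r_n^2V_{\lfloor n/j\rfloor}^2)$ are tight along it, because $V_{\lfloor n/j\rfloor}\le V_n$ and $\{T_m\}$ is tight. By (4.1), $(S,Q)$ is infinitely divisible.

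**Step 2: behavior at $\theta_0$.** By (4.6), $\mathcal L$ is finite on $\{|u|<\theta_1\sqrt\lambda\}$. Hence $\partial_\theta M(1,\theta)$ and $\partial_sM(1,\theta)$ are holomorphic for $|\operatorname{Re}\theta|<\theta_1$. Since $\partial_sM(1,0)<0$, equation (4.3) continues $G$ meromorphically past $\theta_0$.

The Laplace transform of a positive measure is singular at its real abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). So $G$ has a pole at $\theta_0$, and $\ell(\theta)\to0$ as $\theta\uparrow\theta_0$. By (2.3) and Step 1,
$$\Lambda(s,\theta)=\Lambda(s\ell(\theta),0)\quad(0\le\theta<\theta_0),\qquad \Lambda(s,\theta_0)=0. \tag{4.7}$$

Let $m(s)=-\partial_\theta\Lambda(s,\theta_0)$. Concavity in $\theta$ gives
$$\Lambda(s,\theta)\le(\theta_0-\theta)m(s), \tag{4.8}$$
and in particular $m(s)>0$. By (4.7), $\Lambda(s\ell(\theta),0)\sim(\theta_0-\theta)m(s)$ as $\theta\uparrow\theta_0$. Therefore
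$$\lim_{v\downarrow0}\frac{\Lambda(sv,0)}{\Lambda(v,0)}=\frac{m(s)}{m(1)}.$$
This limit is multiplicative and nondecreasing in $s$. Hence $m(s)=m(1)s^\gamma$ for some $\gamma\ge0$.

**Step 3: identification of the limit.** Let $s\ge1$ and $j=\lceil s^\gamma\rceil$. By infinite divisibility, $M(s,\cdot)^{1/j}$ is the Laplace transform of a positive measure. By (4.6), and by (4.8) with $\theta=0$, it is bounded on $[-\theta_1,\theta_1]$ uniformly in $s$. Its second derivative is therefore uniformly bounded on $[0,\theta_0]$.

Taylor's formula at $\theta_0$ now gives
$$\Lambda(s,\theta)\ge j\{1-M(s,\theta)^{1/j}\}\ge(\theta_0-\theta)m(s)-Cj(\theta_0-\theta)^2.$$
Together with (4.8), this shows that, uniformly in $s\ge1$,
$$\Lambda(s,\theta)=(\theta_0-\theta)m(1)s^\gamma\{1+O(\theta_0-\theta)\}.$$

Fix $v>0$, put $s=v/\ell(\theta)$ and let $\theta\uparrow\theta_0$. By (4.7),
$$\Lambda(v,0)=v^\gamma\lim_{\theta\uparrow\theta_0}\frac{m(1)(\theta_0-\theta)}{\ell(\theta)^\gamma}.$$
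Taking $v=1$ shows that the limit equals one. Hence $\Lambda(v,0)=v^\gamma$ and $\ell(\theta)^\gamma\asymp\theta_0-\theta$. The last relation shows that $\gamma>0$ and that $\gamma$ does not depend on the subsequence. In the normal case it gives $\gamma=2$, by (2.2). In general $\gamma\le2$, because $\lambda\mapsto\Lambda(\sqrt\lambda,0)$ is concave.

Now (2.3) gives (2.4), which determines the law of $(S,Q)$. So the whole sequence converges. By (4.1) and (2.4), $d_n/d_{\lfloor n/j\rfloor}\to j^{1/\gamma}$ for every integer $j$. Since $d_n$ is monotone, it is regularly varying with index $1/\gamma$.

*Proof of (ii).* We may assume that $P(T\ne0)>0$. Then $\Theta=\mathbb R$ and $\ell\not\equiv1$. Fix $0<p<1/5$, choose $r_n$ with $Ee^{-r_n^2V_n^2}=1-p$, and take a subsequential limit $(T,Z)$.

By (2.3), $M(1,\theta)\le1$ for all real $\theta$. This forces $ZT=0$ almost surely on $\{Z<\infty\}$. Then (2.3) reads $Ee^{-Z^2}=Ee^{-\ell(\theta)^2Z^2}$. It follows that $Z\in\{0,\infty\}$ almost surely, and $P(Z=\infty)=p$.

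Take $f_i=r_nX_i$. Since $\{T_m\}$ is tight, for every $u>0$ both $\max_{m\le n}P(|F_m|>u)$ and $P(\max_{i\le n}|f_i|>u)$ are at most $p+o(1)$. Proposition 4.2(a) gives $P(\max_{m\le n}|F_m|>1)\le5p$ eventually.

By (4.4) and (4.5) with $\eta=1$, we have $r_n|S_n|\le2+\sqrt k\,r_nV_n$ outside an event of probability at most $5pq_k(5p)$. Hence
$$pP(T^2>k)=P(T^2>k,\,Z=\infty)\le5pq_k(5p).$$
Divide by $p$ and let $p\downarrow0$. ∎

### 4.3. Proof of Theorem 3.1

Under (B) we use Theorem 1.1 of Shao (1995) in the following form. If $\sum_j\rho(2^j)^{1/2}<\infty$, then, with $C$ independent of $f$ and $n$,
$$E(F_n-EF_n)^4\le C\{(nEf_0^2)^2+nEf_0^4\}. \tag{4.9}$$

**Proposition 4.4.** *Under (B), $T_n\Rightarrow N(0,\sigma^2)$ implies (1.1).*

We first prove the same implication under (A). Here $\kappa<\kappa_*$, so Theorem 2.2 gives $V_{\lfloor nt\rfloor}^2/d_n^2\to t$ in probability for each $t>0$. By monotonicity in $t$, $\max_{i\le jn}|\xi_i|/d_n\to0$ in probability for every fixed $j$.

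Proposition 4.2(c), with $f_i=\mathbf 1(|\xi_i|>d_n)$, now gives
$$1-o(1)\le2\exp\{-c_0jnP(|\xi_0|>d_n)\}.$$
Since $j$ is arbitrary, $nP(|\xi_0|>d_n)\to0$. On the other hand, $nH(1/d_n)\ge1-Ee^{-V_n^2/d_n^2}=1-e^{-1}$. Monotonicity on each interval $[d_n,d_{n+1}]$ yields (1.1).

It remains to prove the equivalence when $\xi_0\in\mathrm{DAN}$. Then $b_n$ is regularly varying with index $1/2$, $\liminf b_n/\sqrt n>0$, and
$$nP(|\xi_0|>b_n)\to0,\qquad nb_n^{-1}E[|\xi_0|;|\xi_0|>b_n]\to0.$$
Let $f_i=\xi_i\mathbf 1(|\xi_i|\le b_n)/b_n$ and $F_n'=\sum_{i\le n}f_i^2$. With probability tending to one, $(F_n,F_n')=(S_n/b_n,V_n^2/b_n^2)$.

We have $EF_n'\to1$. Also $E(F_n')^4\le C$, by Markov's inequality and Proposition 4.2(b) under (A), and by (4.9) under (B). So every subsequential limit of $V_n^2/b_n^2$ has mean one and fourth moment at most $C$. By (4.1), for each $j$ it is the average of $j$ independent copies of another such limit. Its variance is therefore zero, and $V_n/b_n\to1$ in probability.

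If $\{S_n/b_n\}$ is tight, then $EF_n^4\le C$. Under (B) this follows from (4.9), since tightness and bounded variance make $EF_n$ bounded. Under (A) it follows from Proposition 4.2(b) and the monotonicity of $b_m$.

Suppose that $T_n\Rightarrow N(0,\sigma^2)$. Then $S_n/b_n\Rightarrow N(0,\sigma^2)$. Since $b_n=o(n)$, the ergodic theorem gives $E\xi_0=0$. The fourth moment bound gives $\sigma_n^2\to\sigma^2$.

Conversely, (3.1) gives $EF_n\to0$ and $\operatorname{Var}F_n\to\sigma^2$. Every subsequential limit of $S_n/b_n$ then has mean zero, variance $\sigma^2$ and fourth moment at most $C$. By (4.1), for each $j$ it is $j^{-1/2}$ times the sum of $j$ independent copies of another such limit. Letting $j\to\infty$, Lyapunov's theorem identifies it as $N(0,\sigma^2)$. ∎

### 4.4. Proof of Theorem 3.2

Put $a=1/(2\sigma^2)$. We construct clusters whose self-normalized sum is normal and then place them on the integers in two ways.

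**Step 1: the clusters.** Let $W\sim N(0,\sigma^2)$ and $Y$ be independent, with $P(Y>y)=y^{-\gamma}$ for $y\ge1$. Put $J=\max(1,\lfloor W^2\rfloor)$. The function
$$w_j(u)=\frac{j+u}{\sqrt{j+u^2}}\qquad\text{has derivative}\qquad w_j'(u)=\frac{j(1-u)}{(j+u^2)^{3/2}}.$$
It maps $(0,1)$ onto $(\sqrt j,\sqrt{j+1})$, and $w_1$ maps $(-1,0)$ onto $(0,1)$. Define $u\in(-1,1)$ by $w_J(u)=|W|$, and let $A=Y/\sqrt{J+u^2}$. The cluster is the vector
$$\operatorname{sign}(W)\,A\,(1,\dots,1,u)\in\mathbb R^{J+1}.$$
Its sum is $WY$ and its sum of squares is $Y^2$.

Let $1\le t_1\le t_2\le\cdots$ be constants, to be chosen later. Keep the cluster if $A\ge t_J$, and otherwise replace it by a single zero. The resulting length $L$ satisfies
$$P(L>j)\le t_j^{-\gamma},\qquad j\ge1. \tag{4.10}$$

Call $(\operatorname{sign}W,A,u)$ the marks of a kept cluster, and let $(\pi_j)$ be the conditional law of $J$ given that the cluster is kept and given its marks. If $u<0$, then $J=1$. If $u>0$, then
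$$\pi_j\ \propto\ e^{-aw_j(u)^2}\,\frac{j}{(j+u^2)^{3/2}}\,(j+u^2)^{-\gamma/2}\,\mathbf 1(A\ge t_j).$$
The first factor lies between $e^{-a(j+1)}$ and $e^{-aj}$. The second lies between $2^{-3/2}j^{-1/2}$ and $j^{-1/2}$. The last two are nonincreasing in $j$. Thus, with $C_1=2^{3/2}e^a$,
$$\pi_{j+m}\le C_1e^{-am}\pi_j,\qquad j\ge1,\ m\ge0. \tag{4.11}$$

**Step 2: the normal limit.** Each construction below is a stationary sequence of disjoint clusters, with zeros elsewhere. The clusters starting at positive times are i.i.d., and the number $N_n$ starting in $[1,n]$ satisfies $N_n/n\to\nu>0$. Counting the entries of a cluster that exceed $t\ge t_1$ in modulus gives
$$\nu P(J=1)P(Y>\sqrt2\,t)\le P(|\xi_0|>t)\le\nu E(J+1)\,P(Y>t).$$
So the marginal law, which is symmetric, has the required tail.

Represent these clusters by i.i.d. pairs $(W_l,Y_l)$, and put $B_n^2=\sum_{l\le\nu n}Y_l^2$. Then $B_n^{-1}\sum_{l\le\nu n}W_lY_l$ is exactly $N(0,\sigma^2)$, and $B_n^2/n\to\infty$ almost surely. We show that this sum and $B_n^2$ approximate $S_n$ and $V_n^2$.

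Let $e(y)=E[1+W^2;\,y<t_J\sqrt{J+u^2}]$, which tends to zero as $y\to\infty$. Given $\{Y_l\}$, the sums of the discarded clusters are independent and symmetric. The conditional variance of their total, plus the conditional mean of their total sum of squares, equals
$$\sum_{l\le\nu n}Y_l^2e(Y_l)=o(B_n^2).$$

Next choose an interval $\mathcal W_n$ of $o(n)$ indices around $\nu n$ that contains $N_n$ with probability tending to one. Exchangeability gives $\sum_{\mathcal W_n}Y_l^2=o_P(B_n^2)$. By Kolmogorov's inequality given $\{Y_l\}$, replacing $\nu n$ by $N_n$ changes the sum of the kept clusters by $o_P(B_n)$.

The cluster cut at time $n$ causes an error whose square is at most $\sum_{\mathcal W_n}(J_l+1)Y_l^2=o_P(B_n^2)$. The cluster cut at time $1$ contributes $O_P(1)$. Hence
$$S_n=\sum_{l\le\nu n}W_lY_l+o_P(B_n),\qquad V_n^2=B_n^2\{1+o_P(1)\},$$
and $T_n\Rightarrow N(0,\sigma^2)$.

**Step 3: the construction for (i).** By (4.10), choose the $t_j$ so that $\sum_{j\ge1}e^{2aj}P(L>j)\le1/2$. Let $\{\xi_i\}$ be the stationary concatenation of i.i.d. clusters.

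Condition on all clusters before the current one and on the position of time $0$ in the current one. Condition also on whether that cluster is kept, on its marks, and on whether time $0$ is its last entry. This information determines $\{\xi_i\}_{i\le0}$. If the cluster continues, the conditional law of $J$ is $\pi$ restricted to a set $\{J\ge j\}$. By (4.11), the next starting time exceeds $m$ with conditional probability at most $Ce^{-am}$.

Couple this conditional process with a stationary copy. Append independent clusters to whichever copy is behind until the two share a starting time, and use common clusters afterwards. Each time the lagging copy catches up, it overshoots by exactly $j\ge1$ with conditional probability at most $\sum_{i\ge1}P(L=i+j)=P(L>j)$.

The sum $\Delta$ of the overshoots therefore satisfies $Ee^{2a\Delta}\le\sum_{m\ge0}2^{-m}=2$, conditionally on the two initial starting times. The coupling time is the larger of these times plus $\Delta$. It exceeds $k$ with probability at most $Ce^{-ak}$, and so $\varphi(k)\le Ce^{-ak}$.

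The same argument applies to the reversed sequence, because (4.11) holds given $u$ as well as $A$. So its coefficient $\tilde\varphi(k)$ is also at most $Ce^{-ak}$. The inequality $\rho(k)\le2\{\varphi(k)\tilde\varphi(k)\}^{1/2}$ (Peligrad, 1983; see Bradley, 2005) completes the proof of (i).

**Step 4: the construction for (ii).** By (4.11), the hazard rates $h_j=\pi_j/\sum_{i\ge j}\pi_i$ are at least $p=(1-e^{-a})/C_1$. We set $h_j=1$ when the denominator vanishes.

Attach to each $s\in\mathbb Z$ a uniform variable $\omega_s$, together with a keep-or-discard indicator and marks distributed as in Step 1. Take these independent over $s$, with $\omega_s$ independent of the rest. Start a cluster at $s$ whenever $\omega_{s-2}\le p<\omega_{s-3}$. If it is kept, set
$$J=\min\{j\ge1:\omega_{s+j-1}\le h_j\}.$$
The cluster then has the law of Step 1.

Starting times cannot be adjacent. If $s'\ge s+2$ is the next starting time, then $\omega_{s'-2}\le p$, so $s+J<s'$. Thus the clusters are disjoint, and each is determined by variables attached to times before the next start. By the strong Markov property of an i.i.d. sequence, they are i.i.d. Their rate is $\nu=p(1-p)$.

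The past $\{\xi_i\}_{i\le0}$ depends only on variables attached to times $s\le0$. Erasing all clusters that start at times $s\le3$ leaves a sequence independent of those variables. Therefore
$$\beta(k)\le2P(\text{a kept cluster starting at some }s\le3\text{ ends at or after }k)\le2\sum_{j\ge k-3}t_{\max(j,1)}^{-\gamma}.$$
This is at most $\varepsilon_k$ for all $k$ if the $t_j$ are large enough. ∎

## Appendix A. Proofs of Propositions

### A.1. Proof of Proposition 4.1

Redefine $(S_n,V_n)=(0,1)$ on $\{V_n=0\}$, an event whose probability tends to zero. Then $r\mapsto Ee^{-r^2V_n^2}$ is a decreasing homeomorphism of $[0,\infty]$ onto $[0,1]$. Denote its inverse by $r_n(y)$, and define $U_n$ by $r_n(U_n)=R/V_n$. The variable $U_n$ is uniform on $(0,1)$. With $\zeta_n=RT_n$, put
$$M_n(y,\theta)=EK_\theta(r_n(y)V_n,T_n),\qquad N_n(y,\theta)=E[e^{\theta\zeta_n};U_n<y].$$
We must show that $N_n-GM_n\to0$ uniformly in $y$.

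Let $\theta,\theta'\in i[-1,1]$. On bounded sets of $x$, $K_\theta(z,x)$ is a uniformly continuous function of $(e^{-z^2},x,\theta)$. So for each $\varepsilon>0$,
$$|K_\theta(z,x)-K_{\theta'}(z',x)|\le\varepsilon+2\cdot\mathbf 1(|x|>1/\varepsilon)+C_\varepsilon\big(|e^{-z^2}-e^{-z'^2}|+|\theta-\theta'|\big). \tag{A.1}$$
The variable $e^{-r_n(y)^2V_n^2}$ increases with $y$ and has mean $y$. Hence the functions $M_n$ are equicontinuous on $[0,1]\times i[-1,1]$.

Fix $j\ge1$, and take $j+1$ blocks of length $n$ separated by gaps of length $g_n$. Let $T^{(l)}$ and $V^{(l)}$ be the statistics of block $l$, and let $T^*$ be the self-normalized sum over all the blocks. The gaps are negligible, so $T^*\Rightarrow T$.

Let $R_0,\dots,R_j$ be independent copies of $R$, and define $U^{(l)}$ by $r_n(U^{(l)})=R_l/V^{(l)}$. Given the data, $\min_lR_l/V^{(l)}$ has the law of $R/\{\sum_l(V^{(l)})^2\}^{1/2}$. Splitting according to the minimizing index gives
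$$Ee^{\theta RT^*}=\sum_{l=0}^jE\Big[e^{\theta R_lT^{(l)}}\prod_{l'\ne l}K_\theta\big(r_n(U^{(l)})V^{(l')},T^{(l')}\big)\Big].$$

Round $U^{(l)}$ up to a multiple of $1/L$. By (A.1) and the mixing inequality, each factor changes in $L^1$ by at most
$$\varepsilon+2P(|T_n|>1/\varepsilon)+C_\varepsilon\{1/L+16L\alpha(g_n)\}.$$
After rounding, each expectation is a sum of $L$ expectations of products over separate blocks, and these factorize as $n\to\infty$. Let $n\to\infty$, then $L\to\infty$, then $\varepsilon\downarrow0$. Using the equicontinuity of $M_n$, we obtain
$$(j+1)E\big[e^{\theta\zeta_n}M_n(U_n,\theta)^j\big]\to G(\theta). \tag{A.2}$$

Every subsequence has a further subsequence along which $M_n\to M_\infty$ uniformly and $(U_n,\zeta_n)\Rightarrow(U,\zeta)$. Here $U$ is uniform and $\zeta$ has the law of $RT$. The functions $N_n$ are $1$-Lipschitz in $y$, so they converge uniformly in $y$ to $N_\infty(y,\theta)=E[e^{\theta\zeta};U<y]$.

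Choose $0<\delta_0<\min(1,2\sqrt\kappa)$ so that $G$ has no zero in $|\theta|\le\delta_0$. For fixed $y$, tightness gives $M_\infty(y,\theta)=EK_\theta(Z_y,T)$ for some pair $(T,Z_y)$. Hence $M_\infty(y,\cdot)$ extends holomorphically to $|\theta|<\delta_0$, where it is bounded by $Ee^{\delta_0^2T^2/4}$. Similarly, $N_\infty(y,\cdot)$ is holomorphic there and bounded by $Ee^{\delta_0|\zeta|}$. By Vitali's theorem, the Taylor coefficients of both functions are continuous in $y$.

The function $N_\infty(\cdot,\theta)$ is absolutely continuous and runs from $0$ to $G(\theta)$. The chain rule gives
$$(j+1)E[e^{\theta\zeta}N_\infty(U,\theta)^j]=G(\theta)^{j+1}.$$
Comparing this with (A.2), we find that for small imaginary $\theta$,
$$E\Big[e^{\theta\zeta}\big\{M_\infty(U,\theta)^j-(N_\infty(U,\theta)/G(\theta))^j\big\}\Big]=0,\qquad j\ge1. \tag{A.3}$$

Both $M_\infty(y,0)$ and $N_\infty(y,0)$ equal $y$. Suppose that $M_\infty-N_\infty/G$ does not vanish identically. Let $D(y)\theta^k$ be the first term of its Taylor series with $D\not\equiv0$. The coefficient of $\theta^k$ in (A.3) gives
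$$\int_0^1y^{j-1}D(y)\,dy=0\qquad\text{for all }j\ge1.$$
By the Weierstrass theorem $D\equiv0$, a contradiction. Thus $N_\infty=GM_\infty$ for every subsequential limit. ∎

### A.2. Proof of Proposition 4.2

(a) Let $\tau$ be the first $m$ with $|F_m|>(k_0+1)u$, and let $B_m=\{|f_{m+k_0}+\dots+f_n|\le u\}$. Then $P(B_m\mid\tau=m)\ge3/4-1/8>1/2$. On $\{\tau=m\}\cap B_m$, either $|F_n|>u$ or $\max_{i\le n}|f_i|>u$. Sum over $m\le n$.

(b) Take $k=k_0$ and $\eta=(k_0+1)u$. By (a), (4.5) holds with $N=n$ and $\delta=1/2$, and $q_{k_0}(1/2)\le5/8$. By (4.4), $|F_n|\le(2k_0+1)u(I_n+1)$, and the claim follows.

(c) Assume that $Ef_0>0$. By (b) with $u=1$, the inequality $P(F_N>1)\le1/4$ implies $NEf_0\le C_0$ for a constant $C_0$. So $P(F_N>1)>1/4$ for $N=\lfloor C_0/Ef_0\rfloor+1$. It follows that $P(F_{N+k_0}>1\mid\mathcal F_{\le0})\ge1/8$, and hence
$$E[e^{-F_{N+k_0}}\mid\mathcal F_{\le0}]\le15/16.$$
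Iterate over blocks of length $N+k_0\le(C_0+1+k_0)/Ef_0$. ∎

### A.3. Proof of Proposition 4.3

Choose $k$ and $\delta>0$ with $q:=q_k(\delta)<e^{-ak}$, and take $f_i=rX_i$. For $0<v\le1$, Markov's inequality gives $P(rV_N>v)\le NH(r)/v^2$. For $m\le N$ and $u,x>0$,
$$P(|F_m|>u)\le\sup_jP(|T_j|>x)+P(rV_N>u/x).$$
Also $\max_{i\le N}|f_i|\le rV_N$. By tightness and Proposition 4.2(a), there is therefore $\varepsilon_0>0$ such that $NH(r)\le\varepsilon_0$ implies $P(\max_{m\le N}|F_m|>\eta)\le\delta$.

If $H(r)>\varepsilon_0$, take $J=n$ and use $|S_n|\le\sqrt n\,V_n$. Otherwise, take $N=\lfloor\varepsilon_0/H(r)\rfloor$ and $J=kI_n+1$. The bound on $r|S_n|$ follows from (4.4) and the Cauchy–Schwarz inequality. By (4.5),
$$E\big[e^{ak(I_{t+N}-I_t)}\mid\mathcal F_{\le t}\big]\le1+\frac{e^{ak}}{1-qe^{ak}}.$$
The interval $[1,n]$ is covered by at most $1+2nH(r)/\varepsilon_0$ blocks of length $N$. This gives the bound on $Ee^{aJ}$.

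For the last assertion, take $\eta=1$ and $x\ge1$. If $2x^2/c_0\ge nP(Y_0\ne0)$, then $|T_n|\le\sqrt n\le Cx$. Otherwise choose $r$ with $nH(r)=2x^2/c_0$. Proposition 4.2(c) gives $P(rV_n\le x)\le2e^{-x^2}$. The bound on $Ee^{aJ}$ gives $P(J>Bx^2)\le e^{-x^2}$ for a sufficiently large constant $B$.

Outside these two events, $|T_n|\le(B+\sqrt B)x$. Thus $P(|T_n|>Cx)\le3e^{-x^2}$ for all $n$ and all $x\ge1$. ∎

### A.4. Proof of Proposition 4.4

Suppose that (1.1) fails. Then there are $c_1>0$ and a sequence $t\to\infty$ along which $P(|\xi_0|>2t)\ge c_1H$, where $H=H(1/t)$. Fix $k\ge1$ and $\delta\in(0,1)$, and put
$$x_i=\xi_i/t,\qquad \eta=e^{-ck},\qquad n=\lfloor\delta/H\rfloor.$$
Constants $C_k$ may depend on $k$. No constant depends on $\delta$ or $t$.

*Lower bound.* Let $D=\#\{i\le n:|x_i|>2\}$. For large $t$, $c_1\delta/2\le ED\le1$. Summability of $\rho$ gives $ED^2\le C\,ED$. Hence $P(V_n\ge2t)\ge(ED)^2/ED^2\ge c_2\delta$ for some $c_2>0$.

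Pass to a subsequence along which $(T_n,V_n/t)\Rightarrow(T,Z)$. By Theorem 2.1, $T$ and $Z$ are independent, so
$$\liminf P(|T_n|>\sqrt k+3,\ V_n>t)\ge c_2\delta\,P(|T|>\sqrt k+3). \tag{A.4}$$

*Large terms.* Let $v_i=\min(1,|x_i|)\mathbf 1(|x_i|>\eta)$. Let $\Xi=\sum v_iv_j$, where the sum is over $1\le i$ and $i+k\le j\le n$. Since $Ev_0^2\le H$ and $Ev_0\le H/\eta$,
$$E\Xi\le\delta^2/\eta^2+\delta\sum_{l\ge k}\rho(l)\le C_k\delta^2+C\delta e^{-ck}.$$

Suppose that $\Xi\le1/4$, and let $i_0\le n$ be the first index with $v_1+\dots+v_{i_0}>1/2$. The sums of the $v_i$ over $i<i_0$ and over $i_0+k\le i\le n$ are each at most $1/2$. On these ranges $v_i=|x_i|\mathbf 1(|x_i|>\eta)$. Applying the Cauchy–Schwarz inequality to the remaining terms, at most $k$ in number, gives
$$\Big|\sum_{i\le n}x_i\mathbf 1(|x_i|>\eta)\Big|\le1+\sqrt k\,V_n/t. \tag{A.5}$$
This also holds if no such $i_0$ exists.

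*Small terms.* Let $f_i=x_i\mathbf 1(|x_i|\le\eta)$. By (4.9),
$$P(|F_n-EF_n|>1)\le C(\delta^2+\delta\eta^2).$$
To bound the mean, put $n_1=\lfloor\eta^2/(8H)\rfloor$. For a sufficiently large constant $B$, each of the four events
$$\max_{i\le n_1}|x_i|\le\eta,\qquad V_{n_1}\le t,\qquad |T_{n_1}|\le B,\qquad |F_{n_1}-EF_{n_1}|\le B$$
has probability at least $7/8$. Their intersection is nonempty, which gives $n_1|Ef_0|\le2B$. Hence $|EF_n|\le C_k\delta$, and this is at most $1$ for small $\delta$.

*Conclusion.* By (A.5), $|T_n|\le\sqrt k+3$ on the event $\{V_n>t,\ \Xi\le1/4,\ |F_n-EF_n|\le1\}$. Comparing with (A.4), we obtain
$$c_2\delta\,P(|T|>\sqrt k+3)\le C_k\delta^2+C\delta e^{-ck}.$$
Divide by $\delta$ and let $\delta\downarrow0$. Then $P(|T|>\sqrt k+3)\le Ce^{-ck}$ for all $k$. The left side equals $\exp\{-(1+o(1))k/(2\sigma^2)\}$, which contradicts $c>1/(2\sigma^2)$. ∎
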